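# On the VC dimension of $\ell_p$ balls and Tanimoto neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vapnik–Chervonenkis (VC) dimension of balls in $\mathbb R^d$ is $d+1$ for the Euclidean norm and $\lfloor(3d+1)/2\rfloor$ for the maximum norm. Despres asked what it is for the other $\ell_p$ norms, and how it changes with $p$. This paper shows that the answer depends on the parity of $p$. For the Manhattan norm, for every fixed odd $p$, and for neighborhoods of the Tanimoto kernel, it is $(1+o(1))\,d\log_2 d$. For even $p\le d$ it is $\Theta(d\log p)$. The lower bounds come from rearranging the coordinates of the center, and reading their order with almost constant vectors. Finally, the lower bound $(1-o(1))\,d\log_2d$ is extended to every fixed non-integer $p$, where it is shown to be tight under a very small margin.

## 1 Introduction

Many methods of classification, novelty detection and similarity search accept an object when it lies close enough to a prototype. The number of examples needed to learn such a rule is governed by the VC dimension [1] of the balls of the chosen distance. Dudley [2] showed that Euclidean balls in $\mathbb R^d$ have VC dimension $d+1$. For cubes, the balls of $\ell_\infty$, the value is $\lfloor(3d+1)/2\rfloor$, see [3], [4]. Despres [3] left open the value for all other $\ell_p$ norms and its behavior as $p$ varies. This includes the Manhattan norm, which underlies the MinMax, or weighted Jaccard, similarity.

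For integer $p$, upper bounds follow from Warren's count of sign patterns [5], used as in Goldberg and Jerrum [6]. They are $O(d\log p)$ for even $p$ and $O(d\log(pd))$ for odd $p$. A similar distinction by parity appears in the upper bounds of Alon et al. [7] on learning from triplets. We know of no published superlinear lower bound for the balls of any $\ell_p$ norm. Such bounds are known for neural networks [8] and for unions of concepts [9]. We borrow from those works the principle that one parameter can store logarithmically many bits by selecting one of many alternatives.

Our aim is to show that the logarithms are necessary, and to find the leading constant for odd $p$. For $p=1$, our argument can be pictured through the construction of Szedmak and Bach [10], who extend the Tanimoto kernel to arbitrary real vectors by assigning to each vector the area between its graph and the axis. That area has horizontal sections, and together they encode the ordering of the $d$ coordinates, which is about $d\log_2d$ bits. We show that a single ball can store nearly that many freely chosen labels. Table 1 summarizes the results.

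| Balls | From earlier results and standard arguments | This paper |
|---|---|---|
| $p=2$ | $d+1$ | |
| $p=\infty$ | $\lfloor(3d+1)/2\rfloor$ | |
| fixed odd $p$; Tanimoto | $\Omega(d)$ and $O(d\log d)$ | $(1+o(1))\,d\log_2 d$ |
| even $p\le d$ | $\Omega(d)$ and $O(d\log p)$ | $\Theta(d\log p)$ |
| fixed non-integer $p$ | $\Omega(d)$ | at least $(1-o(1))\,d\log_2 d$ |

*Table 1: The VC dimension of balls in $\mathbb R^d$.*

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $\mathbf 1$ for the all-ones vector. The exponent $p\ge1$ is real, and it is *non-even* if it is not an even integer. We put
$$f(t)=|t|^p,\qquad g(t)=f'(t)=p\,|t|^{p-1}\operatorname{sign}(t)\quad(t\ne0).$$
Constants in $O,\Omega,\Theta$ are absolute, while those in $O_p$ may depend on $p$. The dimension $d$ is assumed to exceed an absolute constant.

## 2 Balls and areas

For $x\in\mathbb R^d$ let $A_x$ be the set of pairs $(j,y)\in[d]\times\mathbb R$ with $y$ between $0$ and $x_j$. Let $\mu$ be the product of counting measure and length. The identities of [10] are
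$$
\mu(A_x\cap A_a)=\tfrac12\big(\|x\|_1+\|a\|_1-\|x-a\|_1\big),\qquad
\mu(A_x\cup A_a)=\tfrac12\big(\|x\|_1+\|a\|_1+\|x-a\|_1\big).
$$
The Tanimoto kernel is the quotient of these two quantities.

A family of sets *shatters* a finite set $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. Its VC dimension is the largest size of a shattered set. We study three quantities.

- **Balls.** $V_p(d)$ is the VC dimension of the sets $\{x:\|x-a\|_p\le r\}$, where $a\in\mathbb R^d$ and $r>0$.

- **Tanimoto neighborhoods.** $V_T(d)$ is the VC dimension of the sets $\{x:\mu(A_x\cap A_a)\ge\tau\mu(A_x\cup A_a)\}$, where $a\in\mathbb R^d$ and $0<\tau<1$. By the identities above, the defining condition is
$$\|x-a\|_1\le\theta\,(\|x\|_1+\|a\|_1),\qquad \theta=\frac{1-\tau}{1+\tau}.\tag{1}$$

- **Balls with a margin.** For $0<\gamma<1$, $V_p^\gamma(d)$ is the largest size of a set $X$ with the following property. For each $Y\subseteq X$ there are $a$ and $r>0$ such that $\|x-a\|_p^p\le(1-\gamma)r^p$ on $Y$ and $\|x-a\|_p^p\ge(1+\gamma)r^p$ on $X\setminus Y$.

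All three are nondecreasing in $d$, by padding with zeros. Moreover $V_p(d)\ge d$. Indeed, a nonempty set $Y$ of standard basis vectors is cut out by the center $\sum_{x\in Y}x$ with $r^p=|Y|$, and the empty set by a small ball at the origin.

## 3 Main results

This section collects the statements. Their common tools are developed in Section 4, and the proofs are completed in Sections 5–9.

### 3.1 Integer exponents

**Proposition 1.** For every odd integer $p\le\sqrt d$,
$$|V_p(d)-d\log d|\le d\log p+O(d\log\log d).$$
Furthermore $|V_T(d)-d\log d|=O(d\log\log d)$. The lower bound on $V_T$ holds even with nonnegative vectors and any one fixed threshold $\tau$.

**Proposition 2.** For every real $p\ge1$,
$$V_p(d)=\Omega\big(d\log(2\min(p,d))\big).$$
For even $p$ we have $V_p(d)=O(d\log p)$. Thus $V_p(d)=\Theta(d\log p)$ for all even $p\le d$.

Despres expected the value for large $p$ to be at least that of cubes. Proposition 2 shows that for every finite $p\ge d$ it is larger by a factor $\Omega(\log d)$.

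### 3.2 Arbitrary real exponents

**Proposition 3.** Let $p\ge1$ be non-even.

1. We have $V_p(d)=\Omega(d\log d)$. If $p\le\sqrt d$, then
$$V_p(d)\ge d\log(d/p)-O(d\log\log d).$$
2. If $d$ is sufficiently large in terms of $p$, and $\gamma\le2^{-\log^3d}$, then
$$d\log d-O_p(d\log\log d)\le V_p^\gamma(d)\le d\log d+O_p\big(d\log\log(1/\gamma)\big).$$

The bounds in part 1 are uniform in $p$. Hence every $p\in[1,3]\setminus\{2\}$ has $V_p(d)\ge(1-o(1))\,d\log d$, however close $p$ is to $2$, although $V_2(d)=d+1$. By part 2, the asymptotic value is $d\log d$ for every fixed non-even $p$ whenever $\log^3d\le\log(1/\gamma)\le d^{o(1)}$.

Together with the upper bounds of Section 8, these results give the order of $V_p(d)$ for all integers $p\le d^{O(1)}$. Three things are not proved here: a matching upper bound without a margin for non-integer $p$, a matching upper bound for superpolynomial $p$, and the leading constant for even $p$.

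## 4 Background

Consider first $p=1$, and a point $x=t\mathbf 1+\eta w$ whose graph is almost horizontal. If $t>0$ is not an entry of $a$ and $\eta$ is small, then
$$\mu(A_x\cap A_a)=\mu(A_{t\mathbf 1}\cap A_a)+\eta\sum_{j:\,a_j>t}w_j .$$
The first term does not change when the entries of $a$ are rearranged. The second is a linear measurement of the section of $A_a$ at height $t$. So if all centers are rearrangements of one vector, the first term can be cancelled in advance, and each point reads one section. The same mechanism works for every $p$, with $g$ in place of the step function.

A *slice system* with $n$ coordinates and $q$ corrections consists of:

- a profile $b\in\mathbb R^n$ and a finite set $E$ of items;
- for each $\omega\in E$, a weight vector $w_\omega\in\mathbb R^n$ and a height $t_\omega$ that is not an entry of $b$;
- correction functions $\varphi_1,\dots,\varphi_q:E\to\mathbb R$, which must be $\{0,1\}$-valued if $p=1$.

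For a rearrangement $a$ of $b$ and $\lambda\in\mathbb R^q$, the *score* of $\omega$ is
$$S_\omega(a,\lambda)=\sum_{j=1}^nw_{\omega j}\,g(t_\omega-a_j)+\sum_{l=1}^q\lambda_l\varphi_l(\omega).$$
The system is *complete* if for every $\sigma\in\{\pm1\}^E$ there are $a$ and $\lambda$ with $\sigma_\omega S_\omega(a,\lambda)\ge1$ for all $\omega$.

**Proposition 4.** If a complete slice system exists, then $V_p(n+q+1)\ge|E|$. More precisely, suppose that $\Lambda\ge2$ bounds $n$, $q$, and the absolute values of all $b_j$, $t_\omega$, $w_{\omega j}$, $\varphi_l(\omega)$, $1/(t_\omega-b_j)$ and of all the $\lambda_l$ used. Then $V_p^\gamma(n+q+1)\ge|E|$ for some $\gamma\ge\Lambda^{-O_p(1)}$.

*Proof.* Fix one pair $(a,\lambda)$ for each $\sigma$. There are finitely many pairs, so some $\Lambda$ exists. We define a point $x_\omega$ for each item and a center $z_\sigma$ for each labeling. Below, $\eta>0$ is smaller than a suitable $\Lambda^{-O_p(1)}$, and "error" means a quantity of absolute value at most $\eta^2\Lambda^{O_p(1)}$.

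*The first $n$ coordinates* of $x_\omega$ are $t_\omega\mathbf 1+\eta w_\omega$, and those of $z_\sigma$ are $a$. Since $|t_\omega-a_j|\in[1/\Lambda,2\Lambda]$ and $a$ rearranges $b$, Taylor's formula gives
$$\sum_jf(t_\omega+\eta w_{\omega j}-a_j)=\sum_jf(t_\omega-b_j)+\eta\sum_jw_{\omega j}g(t_\omega-a_j)+\text{error}.$$

*Coordinate $n+l$* realizes the $l$-th correction. If $p=1$, give the point the value $2\eta\Lambda\varphi_l(\omega)$ and the center the value $\alpha_l=\eta(\Lambda-\lambda_l/2)\in[0,2\eta\Lambda]$. Their distance is exactly $\alpha_l+\eta\lambda_l\varphi_l(\omega)$.

If $p>1$, write $g([1,2])=[g_0-g_1,g_0+g_1]$ with $g_1>0$, and put $M=\Lambda/g_1$. Choose $u_l\in[1,2]$ with $Mg(u_l)=Mg_0+\lambda_l$. Give the point the value $\eta M\varphi_l(\omega)$ and the center the value $-u_l$. This coordinate contributes
$$f(u_l)+\eta Mg_0\varphi_l(\omega)+\eta\lambda_l\varphi_l(\omega)+\text{error}.$$

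In both cases the first $n+q$ coordinates contribute
$$U_\omega+Z_\sigma+\eta S_\omega(a,\lambda)+\text{error}$$
to $\|x_\omega-z_\sigma\|_p^p$. Here $U_\omega$ depends only on the item, and $Z_\sigma\ge0$ only on the labeling.

*The last coordinate* of $x_\omega$ is $(U-U_\omega)^{1/p}$, where $U=1+\max_\omega|U_\omega|$. That of $z_\sigma$ is $0$. With $r_\sigma^p=U+Z_\sigma$ we obtain
$$\|x_\omega-z_\sigma\|_p^p-r_\sigma^p=\eta S_\omega(a,\lambda)+\text{error}.$$
Choose $\eta=\Lambda^{-O_p(1)}$ so that the total error is at most $\eta/2$. The left side then has sign $\sigma_\omega$ and absolute value at least $\eta/2$. Finally $r_\sigma^p\le\Lambda^{O_p(1)}$, which gives the margin. ∎

The next statement is a standard application of Hall's theorem. It allows one coordinate to carry almost $\log P$ prescribed bits, while leaving only a small fraction of $P$ coordinates unused.

**Proposition 5.** Let $N,P,k$ be positive integers with $P\ge3$ and $2^k\le(P-N)/(4\ln P)$. There are vectors $v_{\beta j}\in\{\pm1\}^k$, for $\beta\in[N]$ and $j\in[P]$, with the following property. For any $\sigma_1,\dots,\sigma_N\in\{\pm1\}^k$ there is an injection $\pi:[N]\to[P]$ with $v_{\beta,\pi(\beta)}=\sigma_\beta$ for all $\beta$.

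*Proof.* Choose the vectors independently and uniformly. Suppose that the property fails. By Hall's theorem there are sets $B\subseteq[N]$ and $J\subseteq[P]$ of the same size $h\ge1$, and patterns $(\sigma_\beta)_{\beta\in B}$, such that $v_{\beta j}\ne\sigma_\beta$ whenever $\beta\in B$ and $j\notin J$.

For a given $h$ there are at most $(N2^kP)^h\le P^{3h}$ such choices. Each occurs with probability at most $\exp(-h(P-N)2^{-k})\le P^{-4h}$. The failure probability is therefore at most $\sum_{h\ge1}P^{-h}<1$. ∎

## 5 Shattered sets from non-even exponents

The items are arranged in blocks that lie far apart on the vertical axis. Seen from one block, a coordinate placed in another block acts almost like a polynomial of low degree, which the corrections remove. A coordinate placed inside the block is not removed, because $g$ is not a polynomial near $0$.

**The non-polynomial part of $g$.** Let $p$ be non-even and $s=\lceil p\rceil$. Let $Q$ be the Taylor polynomial of order $s-1$ of $u\mapsto g(u-1)$ at $u=0$, and put
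$$R(u)=g(u-1)-Q(u).$$

The function $R$ does not vanish identically on $(0,\infty)\setminus\{1\}$. Vanishing on $(1,\infty)$ would force $p$ to be an integer and $Q(u)=p(u-1)^{p-1}$. Vanishing also on $(0,1)$ would then force $p$ to be even. Fix $u_0>0$, $u_0\ne1$, with $R(u_0)\ne0$.

By Taylor's formula, and since $p\le s$, there is a constant $K=K(p)$ with
$$|R(u)|\le Ku^s\quad(0<u\le\tfrac12),\qquad |R(u)|\le Ku^{s-1}\quad(u\ge2).$$
Let $L\ge16$ satisfy $u_0/L\le\frac12$ and $u_0L\ge2$. For every integer $l\ne0$, the two estimates give
$$L^{-l(s-1/2)}|R(u_0L^l)|\le K\max(u_0^s,u_0^{s-1})\,L^{-|l|/2}.$$
We can thus fix $L=L(p)$ so large that
$$\sum_{l\ne0}L^{-l(s-1/2)}\,|R(u_0L^l)|\le\tfrac12|R(u_0)|.\tag{2}$$

**The system.** Take $N,P,k$ and $v_{\beta j}$ from Proposition 5, a positive integer $C$, and a large spacing $T\ge4(1+u_0)L^C$.

- The coordinates are the pairs $(c',j)\in[C]\times[P]$. For each $c'$, the profile contains the values $\beta T+L^{c'}$ for $\beta\in[N]$, and $P-N$ copies of $L^{c'}$. We regard these copies as lying in block $0$.

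- The items are the triples $\omega=(\beta,c,i)\in[N]\times[C]\times[k]$. Their heights and weights are
$$t_\omega=\beta T+u_0L^c,\qquad w_{\omega,(c',j)}=\rho_{c'}\,v_{\beta j}(i),\qquad \rho_{c'}=\frac{L^{c'(s+1/2-p)}}{R(u_0)}.$$
The weights do not depend on $c$. Every height differs from every entry of the profile by at least $\min(\frac12,|u_0-1|)$.

- For each $\beta$, $i$ and $0\le h<s$ there is one correction. It equals $(u_0L^c)^h$ on the items $(\beta,c,i)$ and $0$ on all other items.

There are $Nks$ corrections, and for $p=1$ they are indicator functions. For each pair $(\beta,i)$ separately, they can add any polynomial of degree less than $s$ in the variable $t=u_0L^c$.

**Completeness.** Let a labeling $\sigma$ be given. For each $c'$, Proposition 5 gives an injection $\pi_{c'}$ with
$$v_{\beta,\pi_{c'}(\beta)}(i)=\sigma_{(\beta,c',i)}\qquad\text{for all }\beta,i.$$
Put $a_{(c',\pi_{c'}(\beta))}=\beta T+L^{c'}$, and give all remaining coordinates $(c',j)$ the value $L^{c'}$. This is a rearrangement of the profile.

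Fix $(\beta,i)$, and view the score of $(\beta,c,i)$ as a function of $t=u_0L^c$. A coordinate placed in a block $\beta'\ne\beta$ contributes
$$\pm\rho_{c'}\,g\big((\beta-\beta')T-L^{c'}+t\big),$$
with a sign that does not depend on $c$. For $t\in[0,u_0L^C]$ the argument has absolute value at least $T/2$. Since $p-1-s\le-1$, the $s$-th derivative of $g$ there is $O_p(1/T)$. This contribution is therefore a polynomial in $t$ of degree less than $s$, plus a remainder $O_p(|\rho_{c'}|t^s/T)$. We choose $T=(CPL^C)^{O_p(1)}$ so large that the absolute values of all these remainders sum to at most $1$.

For each $c'$, exactly one coordinate $(c',j)$ is placed in block $\beta$. By the homogeneity of $g$ it contributes
$$\rho_{c'}\,\sigma_{(\beta,c',i)}\,g(t-L^{c'})=\sigma_{(\beta,c',i)}\,\frac{L^{c'(s-1/2)}}{R(u_0)}\Big(R(t/L^{c'})+Q(t/L^{c'})\Big).$$

Choose $\lambda$ to cancel all the polynomial parts, including those coming from $Q$. Up to an error of at most $1$, the score of $(\beta,c,i)$ is now
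$$\sum_{c'=1}^C\sigma_{(\beta,c',i)}\,L^{c'(s-1/2)}\,\frac{R(u_0L^{c-c'})}{R(u_0)}.$$
The term $c'=c$ equals $\sigma_{(\beta,c,i)}L^{c(s-1/2)}$. By (2), the other terms together have at most half of its absolute value. Since $L\ge16$,
$$\sigma_\omega S_\omega(a,\lambda)\ge\tfrac12L^{c(s-1/2)}-1\ge1 .$$
The system is complete, and Proposition 4 yields
$$V_p(CP+Nks+1)\ge NCk.\tag{3}$$
The numbers $L$ and $T$ do not appear in (3). This is why the bound is uniform as $p$ approaches an even integer.

**Parameters.** Let $p\le\sqrt d$ and $\ell=\lceil\log d\rceil$. Set
$$C=s\ell^2,\qquad P=\Big\lfloor\frac{d-1}{C+s\ell}\Big\rfloor,\qquad N=\lfloor(1-1/\ell)P\rfloor,\qquad k=\Big\lfloor\log\frac{P}{4\ell\ln P}\Big\rfloor .$$
Then $P\ge\sqrt d/(5\ell^2)$ and $P-N\ge P/\ell$, so Proposition 5 applies. Since $k\le\ell$, we have $CP+Nks+1\le d$. Furthermore
$$NC\ge(1-O(1/\ell))\,d,\qquad k\ge\log(d/s)-O(\log\ell).$$
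As $s\le2p$, inequality (3) gives
$$V_p(d)\ge d\log(d/p)-O(d\log\log d).\tag{4}$$

For fixed $p$ we have $L^C=2^{O_p(\log^2d)}$. The heights, profile entries, weights and correction values are all bounded by $2^{O_p(\log^2d)}$. So are the cancelled polynomial coefficients, which are sums of at most $d$ weighted derivatives of $g$ at points of magnitude between $1$ and $2^{O_p(\log^2 d)}$. Proposition 4 therefore gives the margin $2^{-O_p(\log^2d)}$. This proves the lower bound in Proposition 3(2).

## 6 Shattered sets from large exponents

For even $p$ the function $R$ vanishes, and a different source of localization is needed. A high power provides one: after its rows and columns are rescaled, the kernel $(t-a)^{p-2}$ has about $\sqrt p$ separated peaks. We implement the column scaling with pairs of nearby coordinates. The argument applies to every large real $p$.

If $\min(p,d)$ is below an absolute constant, the lower bound of Proposition 2 follows from $V_p(d)\ge d$. Otherwise put
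$$N=\Big\lfloor\tfrac13\sqrt{\min(p,d)}\Big\rfloor,\qquad P=2N,\qquad k=\Big\lfloor\log\frac N{4\ln 2N}\Big\rfloor,\qquad C=\Big\lfloor\frac{d-1}{4N}\Big\rfloor,$$
and take $v_{\beta j}$ from Proposition 5.

Let $\Delta=\pi/(2(N+1))$ and $\vartheta_\beta=\beta\Delta\in(0,\pi/2)$. We have $N+1\le\frac12\sqrt{p-2}$, and hence $(p-2)\Delta^2/2>4$. Using $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, we get
$$\sum_{\beta'\ne\beta}\cos^{p-2}(\vartheta_\beta-\vartheta_{\beta'})\le2\sum_{l\ge1}e^{-4l^2}<\tfrac12.\tag{5}$$

**The system.** Let $\xi>0$ be small. The coordinates are $(c,j,+)$ and $(c,j,-)$, for $c\in[C]$ and $j\in[P]$. For each $c$, the profile contains $2(P-N)$ copies of $-1$ and the $N$ pairs
$$b_\beta^+=-\cot\vartheta_\beta-\xi\sin^{p-2}\vartheta_\beta,\qquad b_\beta^-=-\cot\vartheta_\beta .$$
The item $(\beta,c,i)\in[N]\times[C]\times[k]$ has height $\tan\vartheta_\beta$. Its weight on $(c,j,\pm)$ is
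$$\pm\,v_{\beta j}(i)\,\frac{4\cos^{p-2}\vartheta_\beta}{p(p-1)\,\xi},$$
and its weights on the coordinates with first index different from $c$ are zero. There are no corrections. All heights are positive and all profile entries are negative.

**Completeness.** Given $\sigma$, choose the injections $\pi_c$ as in Section 5. Assign $b_\beta^\pm$ to $(c,\pi_c(\beta),\pm)$, and $-1$ to all other coordinates. A pair with both entries equal to $-1$ contributes zero to every score.

For the other pairs we use $g'(u)=p(p-1)u^{p-2}$ for $u>0$, and the identity
$$\tan\vartheta+\cot\vartheta'=\frac{\cos(\vartheta-\vartheta')}{\cos\vartheta\,\sin\vartheta'}.$$
They show that, as $\xi\to0$, the score of $(\beta,c,i)$ tends to
$$4\sum_{\beta'=1}^Nv_{\beta,\pi_c(\beta')}(i)\,\cos^{p-2}(\vartheta_\beta-\vartheta_{\beta'}).$$
The term $\beta'=\beta$ is $4\sigma_{(\beta,c,i)}$. By (5), the others sum to less than $2$ in absolute value. There are finitely many items and labelings, so one sufficiently small $\xi$ makes the system complete.

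The system has $4NC\le d-1$ coordinates. Proposition 4 gives
$$V_p(d)\ge NCk=\Omega(d\log N)=\Omega\big(d\log\min(p,d)\big),$$
which is the lower bound of Proposition 2. Applying it for $p>\sqrt d$, and (4) for $p\le\sqrt d$, completes the proof of Proposition 3(1).

## 7 Tanimoto neighborhoods from Manhattan balls

Fix $\tau$, and let $\theta\in(0,1)$ be as in (1). Take a set in $\mathbb R^{d-2}$ that is shattered by finitely many $\ell_1$ balls. Translate the points and centers by a large multiple of $\mathbf 1$. Then all of them are nonnegative, and each center $a$ with radius $r$ satisfies $\theta\|a\|_1\ge r$. Define the nonnegative vectors
$$x'=\Big(x,\ \frac{\theta\|x\|_1}{1-\theta},\ 0\Big),\qquad a'=\Big(a,\ 0,\ \frac{\theta\|a\|_1-r}{1-\theta}\Big).$$
Direct substitution gives
$$\|x'-a'\|_1-\theta(\|x'\|_1+\|a'\|_1)=\|x-a\|_1-r.$$
By (1), the neighborhood of $a'$ with threshold $\tau$ cuts out the same subset as the original ball. Hence $V_T(d)\ge V_1(d-2)$, and (4) gives the lower bound on $V_T$ in Proposition 1.

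## 8 Representation via piecewise polynomial functions

The upper bounds use the following form of Warren's theorem [5], [6].

> If $m\ge n$, then $m$ real polynomials of degree at most $D\ge1$ in $n$ variables take at most $(8eDm/n)^n$ sign vectors in $\{-,0,+\}^m$.

We also use an elementary fact. If $y\ge1$, $A\ge4$ and $2^y\le Ay^2$, then
$$y\le\log A+O(\log\log A).\tag{6}$$
Indeed, $y\le\log A+2\log y$ first implies $y=O(\log A)$, and substituting this back gives (6).

Suppose that $m\ge d+1$ points are shattered, and write $y=m/(d+1)$.

- **Even $p$.** For each point $x$, the expression $\|x-a\|_p^p-r^p$ is a polynomial of degree $p$ in the $d+1$ variables $(a,r^p)$. Thus $2^y\le8epy$, and $m=O(d\log p)$. This completes Proposition 2.

- **Odd $p$.** On each axis, the coordinates of the points and the origin determine at most $m+2$ intervals. On each product of such intervals for $a$, the same expressions are polynomials of degree at most $p$. Hence
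$$2^m\le(m+2)^d(8epy)^{d+1},$$
and so $2^y\le16ep(d+1)y^2$. By (6),
$$m\le d\log(pd)+O\big(d\log\log(pd)+\log(pd)\big).$$

- **Tanimoto neighborhoods.** We use the same boxes, as in the piecewise linear representation of [10]. On each of them, the difference of the two sides of (1) is a polynomial of degree at most $2$ in $(a,\theta)$. The preceding count applies with $2$ in place of $p$.

Together with (4) and Section 7, these bounds prove Proposition 1.

## 9 Polynomial approximation

It remains to prove the upper bound in Proposition 3(2). A margin allows us to replace $u^p$ by a piecewise polynomial on dyadic intervals.

Put $H=\lceil\log(2d/\gamma)\rceil$. The Taylor series of $z^p$ at $3/2$ converges geometrically on $[1,2]$. After rescaling, it gives a function $\psi$ on $[0,\infty)$ with these properties:

- $\psi=0$ on $[0,2^{-H})$, and $\psi=2$ on $[2,\infty)$;
- on each interval $[2^{-l},2^{1-l})$ with $0\le l\le H$, $\psi$ is a polynomial of degree at most $D=O_p(H)$;
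- $|\psi(u)-u^p|\le\gamma/(2d)$ for $0\le u<2$.

For a ball with center $a$ and radius $r$, let $u_j=|x_j-a_j|/r$. If $\sum_ju_j^p\le1-\gamma$, then $\sum_j\psi(u_j)<1$. If $\sum_ju_j^p\ge1+\gamma$, then $\sum_j\psi(u_j)>1$. The latter follows from the approximation when all $u_j<2$. Otherwise it follows because one term equals $2$ and each of the others is at least $-\gamma/(2d)$.

Suppose that $m=(d+1)y$ points, with $y\ge1$, are shattered with margin $\gamma$. Then the $m$ functions $\sum_j\psi(u_j)-1$ take at least $2^m$ sign vectors. Use the variables $\varrho=1/r$ and $\bar a=a/r$, in which $u_j=|\varrho x_j-\bar a_j|$. The polynomial piece of every term is determined by the signs of the $2md(H+2)$ affine functions
$$\varrho x_j-\bar a_j\pm2^{-l},\qquad -1\le l\le H.$$
Apply Warren's theorem first to these functions, and then to the $m$ resulting polynomials. This yields
$$2^m\le\big(16em(H+2)\big)^{d+1}(8eDy)^{d+1}.$$
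Thus $2^y=O_p(dH^2y^2)$, and (6) gives $y\le\log d+O_p(\log H+\log\log d)$. For $\gamma\le2^{-\log^3d}$ we have $\log d\le H=O(\log(1/\gamma))$. Therefore
$$m\le d\log d+O_p\big(d\log\log(1/\gamma)\big),$$
and Proposition 3 is proved.

## 10 Applications

In the realizable PAC model, a class of VC dimension $V$ has sample complexity $\Theta((V+\log(1/\delta))/\varepsilon)$, for small error $\varepsilon$ and failure probability $\delta$, see [11], [12]. Proposition 1 therefore gives the following.

**Corollary 6.** The sample complexity of learning a Manhattan ball, or a Tanimoto neighborhood, in $\mathbb R^d$ is
$$\Theta\Big(\frac{d\log d+\log(1/\delta)}{\varepsilon}\Big).$$

The same capacity is an advantage when vectors are used for retrieval. Inverting Proposition 1 and Dudley's formula gives the second consequence.

**Corollary 7.** Suppose that $n\ge2$ objects are to be embedded so that every subset of them is the answer to some query, given by a center and a threshold. The least possible dimension is $n-1$ for the Euclidean distance. It is $(1+o(1))\,n/\log n$ for the Manhattan distance and for the Tanimoto kernel.

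Both corollaries concern the worst case. The margins in our constructions are very small, and no claim is made about well-separated data.
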